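# Lennard-Jones Clusters with Large Exponents: Universality of Local Minima and Transition Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the energy of $N$ identical atoms in $\mathbb R^3$ with the pair potential $d^{-2m}-2d^{-m}$, where $m$ is fixed and sufficiently large. As $N$ varies, every smooth function on a ball of any dimension occurs in this energy, up to an arbitrarily small error, a choice of scale and coordinates, and a positive definite quadratic form in the remaining variables (Theorem A). Every finite connected graph is exactly the graph of local minima and first order transition points, joined by steepest descent, in some connected component of a lower level set (Theorem B). Given any sequence $b_N$, a Baire generic small smooth perturbation of the potential has more than $b_N$ nondegenerate local minima for infinitely many $N$ (Theorem C). The commonly assumed exponential growth law therefore fails for these perturbed potentials. The classical exponent $m=6$ is not covered.

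**Key words:** Atomic clusters, Energy landscapes, Global optimization, Local minima, Transition points of first order, Universality

## 1. Introduction and main results

We study the energy of a cluster of $N$ identical atoms at distinct points of $\mathbb R^3$,
$$E_N(x_1,\dots,x_N)=\sum_{i<j}\varphi(d_{ij}),\qquad d_{ij}=|x_i-x_j|.$$
For background we refer to [14]. The pair potential is the generalized Lennard-Jones potential or a small perturbation of it. Let $\mathcal P$ be the Fréchet space of smooth functions on $\mathbb R$ which tend to zero at infinity together with all their derivatives, equipped with the uniform $C^r$-norms. Put $\mathcal U=\{\eta\in\mathcal P:\|\eta\|_{C^2}<1/100\}$.

ASSUMPTION A1: $\varphi(d)=d^{-2m}-2\,(1+\eta(\log d))\,d^{-m}$ with $\eta\in\mathcal U$.

ASSUMPTION A2: $m\geqslant m_0$, where $m_0$ is the absolute constant fixed in Section 2.

The main case is $\eta=0$. Large exponents are a standard model of short-range attraction (cf. [13]). Each of these potentials has a single well and no other critical point.

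Let $\mathcal X_N$ be the space of configurations modulo isometries of $\mathbb R^3$ and permutations of the atoms. It is a manifold of dimension $3N-6$ near every configuration without symmetry. Charts, nondegeneracy and indices refer to this manifold. A critical point of index 1 is a *transition point of first order*. A *superbasin* is a connected component of a set $\{E_N<c\}\subset\mathcal X_N$.

Two trajectories of steepest descent, $\dot x=-\nabla E_N(x)$, leave each nondegenerate transition point of first order. Suppose that in a superbasin $C$ all these trajectories end at local minima. Following Floudas and Jongen [7], we then define the graph $\Gamma(C)$. Its nodes are the local minima in $C$, and each transition point of first order in $C$ gives an edge joining the ends of its two trajectories. Loops and multiple edges are allowed.

It is shown in [7] that, for generic coercive functions with finitely many critical points, such a graph is connected, and that every finite connected graph is realized by some smooth function of three variables. That function is made to fit the graph. The graphs computed in chemistry come from one fixed law of interaction, and the question is whether this law restricts them. We show that within superbasins it does not.

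Let $B^k$ be the closed unit ball of $\mathbb R^k$. In $C^r$-norms, derivatives are measured as multilinear forms on Euclidean space.

THEOREM A. *Assume* A1 *and* A2. *Let $k\geqslant1$, $f\in C^\infty(B^k)$, $r\geqslant2$ and $\varepsilon>0$. Then there are an integer $N$, a chart $\Phi:B^k\times B^{3N-6-k}\to\mathcal X_N$, and numbers $E_*$ and $\lambda>0$ such that*
$$\big\|\lambda^{-1}\big(E_N(\Phi(s,y))-E_*\big)-f(s)-|y|^2\big\|_{C^r}<\varepsilon .$$
*In particular, every finite connected simplicial complex is homotopy equivalent to a superbasin of some $E_N$.*

The graph also depends on the metric, and a chart need not preserve steepest descent. The next theorem holds for the Euclidean metric of $\mathbb R^{3N}$.

THEOREM B. *Assume* A1 *and* A2. *For every finite connected graph $\Gamma$ there are an integer $N$ and a superbasin $C$ of $E_N$ with $\Gamma(C)\cong\Gamma$. It contains one nondegenerate local minimum for each node, one nondegenerate transition point of first order for each edge, and no other critical point.*

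The number of local minima is generally expected to grow exponentially with $N$. Stillinger [12] gave a physical argument for this law in bulk matter, and it is also applied to clusters with arbitrary short-range pair potentials (cf. [5, 8]). For clusters it is false in that generality.

THEOREM C. *Assume* A2, *and let $(b_N)$ be any sequence of positive integers. For a residual, hence dense, set of $\eta\in\mathcal U$, the energy $E_N$ with the potential* A1 *has more than $b_N$ nondegenerate local minima in $\mathcal X_N$ for infinitely many $N$.*

REMARK 1. Transition graphs of small Lennard-Jones clusters have been studied numerically; see [3, 4]. Theorems A and B resemble the universality theorems for linkages which go back to Kempe (cf. [10]). There, however, one chooses the bars and their lengths, and parts which are not joined do not interact. In inverse design, as in [1], one chooses the potential. Here the potential is given and acts between all pairs. Theorem C is an analogue of Kaloshin's theorem on periodic orbits [9]. Its last step follows the same idea: a very flat point can be split into arbitrarily many nondegenerate ones. The tetrahelix of Section 2 is classical [2], and Elgersma and Wagon [6] joined pieces of it to obtain almost closed chains.

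REMARK 2. We do not compute $m_0$, and the proofs do not apply to $m=6$. Our clusters are long filaments with very small energy barriers, so the results make no statement about the vicinity of the global minimum. Theorem B concerns a superbasin, not the whole graph of $E_N$. Theorem C makes no assertion about $\eta=0$.

The proofs use a chain of tetrahedra which is stable and can be made to follow a prescribed curve (Section 2). A long folded piece of the chain acts as a ball joint between almost rigid bodies. Smaller folded pieces act as attracting point masses on these bodies, and their positions and sizes allow us to prescribe the energy (Section 3).

## 2. On chains of tetrahedra

A *chain* on the atoms $1,\dots,N$ is built as follows. The atoms $1,2,3$ are pairwise *bonded* and form the active triple $(1,2,3)$. If $(a,b,c)$ is active, the next atom $j$ is bonded to $a$, $b$ and $c$. This creates the tetrahedron $T_j=\{a,b,c,j\}$, and $(b,c,j)$ becomes active. Between two steps we may reverse the order of the active triple; this is a *kink*. The kinks divide the chain into *legs*, each required to have at least ten steps.

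There are $3N-6$ bonds. Consecutive atoms are bonded, and bonded atoms satisfy $|i-j|\leqslant5$. We write $\bar e$ for the larger endpoint of a bond $e$.

Given bond lengths $\ell=(\ell_e)$ close to 1, we place each tetrahedron on the side of the common face opposite to its predecessor. This determines a configuration up to isometry, and $\ell$ is a system of local coordinates modulo rigid motions. We fix the isometry by prescribing $x_1$, the ray containing $x_2$, the half-plane containing $x_3$ and the half-space containing $x_4$.

Attach an orthonormal frame to each tetrahedron. The passage from one frame to the next is an isometry depending smoothly on at most nine lengths, and each length enters boundedly many passages. Hence $d_{ij}$, $i<j$, depends only on bonds with $i-5\leqslant\bar e\leqslant j$. For partial derivatives with respect to $\ell$ of order $|\nu|\geqslant1$, the product rule gives
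$$|\partial^\nu x_j|\leqslant C_\nu N,\qquad |\partial^\nu d_{ij}|\leqslant C_\nu|i-j|^{|\nu|}\quad\text{where }d_{ij}\geqslant\tfrac12, \tag{2.1}$$
with constants depending only on the order. Moreover, $\partial x_j/\partial\ell_e=0$ for $j<\bar e$, and
$$\partial x_j/\partial\ell_e=\omega_e\times(x_j-x_{\bar e})+O(1)\quad\text{for }j\geqslant\bar e. \tag{2.2}$$
Here $\omega_e=O(1)$ is the angular velocity of the last frame.

A chain with all bond lengths 1 is called *ideal*. An ideal leg is congruent to a piece of the tetrahelix
$$k\mapsto\Big(\tfrac{3\sqrt3}{10}\cos k\theta,\ \tfrac{3\sqrt3}{10}\sin k\theta,\ \tfrac{k}{\sqrt{10}}\Big),\qquad\cos\theta=-\tfrac23 .$$
Its *heading* is the unit vector along its axis, in the direction of growth. This is a fixed linear combination of any four consecutive atoms of the helix. For lengths close to 1 we define the heading by normalizing the same expression.

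LEMMA 2.1. *In an ideal chain with at most one kink, atoms which are not bonded have distance greater than $1.08$. At a kink the heading turns through the angle $\zeta=\arccos\frac15$. As the position of the kink varies, the new headings are dense in the circle of directions making the angle $\zeta$ with the old one.*

*Proof.* In the tetrahelix, atoms at least four steps apart have distance at least $4/\sqrt{10}$. The two helices meeting at a kink are mirror images in the plane of the active triple. Number the atoms of either helix by $k=-1,0,1,2,\dots$, starting with this triple. Their signed distance from the plane is an affine function of $(k,\cos k\theta,\sin k\theta)$. It vanishes for $k=-1,0,1$ and equals $h=\sqrt{2/3}$ for $k=2$. Thus it is
$$h_k=\tfrac{3h}{10}\Big(k-\frac{\sin k\theta}{\sin\theta}\Big).$$
We have $h_3=2h/3$, and $h_k\geqslant\frac{3h}{10}(4-3/\sqrt5)>2h/3$ for $k\geqslant4$. Atoms on opposite sides therefore have distance at least $4h/3>1.08$.

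The component of the heading normal to the plane is $3h/\sqrt{10}=\sqrt{3/5}$. The kink preserves this component and reverses the tangential one, so $\cos\zeta=\frac35-\frac25$. Postponing the kink by one step rotates the new heading about the old one through $\pm\theta$. Finally, $\theta/\pi$ is irrational, since $2\cos\theta$ is not an algebraic integer. $\square$

We first relax the chain with respect to a modified energy. It omits the pairs which are close in space but far apart along the chain. Let $\mu\in(0,1)$, and let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,\mu]$ and to 1 on $[2\mu,\infty)$. Put
$$E^0(\ell)=\sum_e\varphi(\ell_e)+\sum_{i<j\text{ not bonded}}g_{ij}(\ell),\qquad g_{ij}=\chi\Big(\frac{\log d_{ij}}{\log|i-j|}\Big)\varphi(d_{ij}),$$
with $g_{ij}=0$ if $d_{ij}=0$. Let $I=[e^{-1/(10m)},e^{1/(10m)}]$. In the rest of this section, $o(1)$ refers to $m\to\infty$ with $\mu$ fixed. It is uniform in the chain and in $\eta\in\mathcal U$.

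LEMMA 2.2. *For $m$ large, $E^0$ has a unique minimizer $\ell^*$ on $I^{3N-6}$. The distances of the $\ell_e^*$ from the ends of $I$ are bounded below, and $\mathrm{Id}\leqslant D^2E^0\leqslant C(m)\,\mathrm{Id}$, uniformly in the chain. If the chain is extended in any way and the minimizer is recomputed, each original atom moves by $o(1)$.*

We call the configuration with lengths $\ell^*$ the *relaxed chain*.

*Proof.* Direct differentiation shows that, for $m$ large, $\varphi''\geqslant2$ on $I$, $\varphi'\leqslant-1$ at the left end and $\varphi'\geqslant1$ at the right end.

Put $n=|i-j|\geqslant2$. On the support of $g_{ij}$ we have $d_{ij}\geqslant n^\mu$. By (2.1), its first and second partial derivatives are at most $Cm^2n^{2-\mu m}\leqslant\delta n^{-12}$, where $\delta=o(1)$. For each $n$, a given bond enters $O(n)$ terms. Thus $G=\sum g_{ij}$ satisfies
$$|\partial_eG|\leqslant C\delta,\qquad|\partial_e\partial_{e'}G|\leqslant C\delta(1+|\bar e-\bar e'|)^{-10}.$$
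This gives the bounds on the Hessian. It also shows that the minimizer is interior, with $|\varphi'(\ell^*_e)|\leqslant\frac12$.

Now extend the chain, and let $\Delta_e$ be the change in the relaxed length of an original bond. The new terms contribute at most $C\delta(1+N-\bar e)^{-10}$ to the derivative with respect to $\ell_e$. Subtracting the two equilibrium equations gives
$$|\Delta_e|\leqslant C\delta\sum_{e'}(1+|\bar e-\bar e'|)^{-10}|\Delta_{e'}|+C\delta(1+N-\bar e)^{-10},$$
where $e'$ runs over the original bonds. Put $M=\max_e(1+N-\bar e)^5|\Delta_e|$. Since $1+N-\bar e\leqslant(1+N-\bar e')(1+|\bar e-\bar e'|)$, we obtain $M\leqslant C\delta M+C\delta$, so $M=o(1)$. By (2.2), each original atom moves by at most $C\sum_e(1+N-\bar e)|\Delta_e|=o(1)$. $\square$

LEMMA 2.3. *There are positive constants $\kappa_0,\Lambda,T,c_1$, independent of $\mu$, with the following property for all large $m$. For every compact unit speed curve $\gamma$ with curvature at most $\kappa_0$, there are a relaxed chain $(x_i)$ and parameters $t_1\leqslant\dots\leqslant t_N$ such that:*

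(a) *$|x_i-\gamma(t_i)|\leqslant10\Lambda$. Each closed parameter interval of length $\Lambda$ contains $t_i$ for at least one and at most $20\Lambda$ indices.*

(b) *Call $(i,j)$ regular if $|t_i-t_j|\leqslant T$ or $|\gamma(t_i)-\gamma(t_j)|\geqslant|t_i-t_j|^{1/2}$. Regular pairs which are not bonded satisfy $d_{ij}\geqslant\max\{1.05,\,c_1|i-j|^{1/2}\}$.*

(c) *The number of atoms with $t_i\leqslant t$, their bonds and their parameters depend only on the curve up to $t$.*

(d) *The graph of bonds has no nontrivial automorphism.*

*Proof.* Fix a large integer $K$, and then an integer $\Lambda$ which is large compared with $K$. A *block* consists of between $K$ and $2K$ steps, a kink, again between $K$ and $2K$ steps, a second kink, and between $K$ and $7\Lambda$ further steps.

Consider an ideal chain with final heading $v$. Let a target point lie at a distance in $[\Lambda/2,2\Lambda]$ from the last atom, in a direction $u$ with $\angle(u,v)\leqslant1/20$. Some direction makes the angle $\zeta$ with both $v$ and $u$. By Lemma 2.1, for $K$ large, the first kink can be placed so as to give this heading within $10^{-4}$. The second can then be placed so as to give the heading $u$ within $2\cdot10^{-4}$. With a suitable length of the last leg, the block ends within $4\cdot10^{-4}\Lambda+O(K)\leqslant\Lambda/1000$ of the target.

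Put $T=(40\Lambda)^2$ and $\kappa_0=1/(100T)$. Start with a relaxed leg of $9\Lambda$ atoms which ends at $\gamma(0)$ with heading $\gamma'(0)$, and give its atoms the parameter 0. The atoms of the $k$-th block receive the parameter $k\Lambda$. We maintain the following condition: the relaxed chain with $k$ blocks ends within $\Lambda/500$ of $\gamma(k\Lambda)$, with heading within $1/50$ of $\gamma'(k\Lambda)$.

For the induction step, choose a block as above with target $\gamma((k+1)\Lambda)$, and relax the extended chain. The old atoms move by $o(1)$, by Lemma 2.2. The new block differs from an ideal one by $o(1)$, since $I$ shrinks to $\{1\}$. Thus the condition is preserved. We stop when the next target no longer exists. Lemma 2.2 compares each intermediate chain directly with the final one, so the errors do not accumulate. This proves (a) and (c).

For (b), put $n=|i-j|$. If $(i,j)$ is regular and $|t_i-t_j|>T$, then (a) gives $d_{ij}\geqslant\frac12|t_i-t_j|^{1/2}$, which suffices. If $|t_i-t_j|\leqslant T$, the part of the chain between the two atoms has bounded length and is $o(1)$-close to an ideal chain. All its headings make an angle at most $\zeta+1/20$ with $\gamma'(t_i)$, and $\cos(\zeta+1/20)>0.15$. So each leg advances in this direction by at least $0.15/\sqrt{10}$ per step, up to an error $C_0$ per leg which is independent of $K$. For $K$ large we get $d_{ij}\geqslant n/30-2C_0$. This suffices if $n\geqslant K/2$. If $n<K/2$, at most one kink is involved, and Lemma 2.1 applies.

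For (d), note that the $T_j$ are the only complete subgraphs on four atoms, and that two of them share a triangle only if they are consecutive. An automorphism therefore preserves or reverses their order. Kinks correspond to the bonds lying in four tetrahedra. The first leg is longer than the last, so reversal is impossible. An automorphism fixing all $T_j$ fixes all atoms. (If $\gamma$ is shorter than $\Lambda$, append one kink and $K$ steps with parameter 0 to the initial leg.) $\square$

We now fix $\mu>0$ so small that
$$1.01\,n^{2\mu}\leqslant\max\{1.05,\,c_1n^{1/2}\}\quad\text{for all }n\geqslant1. \tag{2.3}$$
Then we fix $m_0\geqslant\max\{100,10/\mu\}$ so that Lemmas 2.2 and 2.3 hold for all $m\geqslant m_0$. From here on $m$ and $\eta$ are fixed, and constants may depend on them.

## 3. Chains as mechanisms; proof of Theorem A

Let $\mathcal C$ be the convex cone of functions on $\mathbb R^3$ generated by all real constants and by
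$$G_{a,z}(s)=-|a+s\times z|^{-m},\qquad a,z\in\mathbb R^3,\quad a\cdot z\neq0 .$$
These functions are smooth. The function $G_{a,z}$ describes the attraction of two masses with offset $a$, when one of them is carried by an arm $z$ through the infinitesimal rotation $s$.

LEMMA 3.1. *The cone $\mathcal C$ is dense in $C^r(B)$ for every closed ball $B\subset\mathbb R^3$. The approximating function can be chosen to have the same $r$-jets as the given function at finitely many prescribed points.*

*Proof.* Let $u$ be a continuous linear functional which is nonnegative on $\mathcal C$. We regard it as a compactly supported distribution. Clearly $u(1)=0$.

Fix a unit vector $z$, and put $h(b)=u(G_{z+b,z})\geqslant0$ for $b\in z^\perp$. The integral of $G_{z+b,z}(s)$ over $b\in z^\perp$ converges in $C^r(B)$ and does not depend on $s$. Thus $\int h=0$, and so $h=0$. Now $h$ is the convolution of $-(1+|b|^2)^{-m/2}$ with the image of $u$ under $s\mapsto z\times s$. The Fourier transform of the first factor does not vanish near the origin, and that of the second is entire. Hence the second factor is zero, which means that $\hat u=0$ on $z^\perp$. As $z$ is arbitrary, $u=0$. Density follows from the Hahn–Banach theorem.

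The last assertion follows by Yamabe's argument [15]. Choose functions close to the given one whose jets are the vertices of a simplex with the prescribed jet in its interior. Approximate them by elements of $\mathcal C$, and take a suitable convex combination. $\square$

Let $\sigma=(\sigma_1,\dots,\sigma_p)\in\mathbb R^{3p}$ and $\sigma_0=0$. We consider finite sums
$$V(\sigma)=\text{const}+\sum w\,G_{a,z}(\sigma_\beta-\sigma_\alpha), \tag{3.1}$$
in which each term has its own $w>0$, $a$, $z$ and $0\leqslant\alpha<\beta\leqslant p$. Since $G_{a,z}=t^mG_{ta,tz}$ for $t>0$, we may assume that the points $z$ are distinct.

For large $L$, define $D$ and $\lambda$ by
$$\lambda=D^{2.2-m}=D^2L^{-3.05}. \tag{3.2}$$
Then $D\to\infty$ and $D\leqslant L^{1/32}$. From now on $o(\cdot)$ refers to $L\to\infty$.

LEMMA 3.2. *Let $V$ be as in* (3.1), *$r\geqslant2$ and $R>0$. For large $L$ there are an integer $N$, a number $E_*$ and a chart $\Phi_L$ of $\mathcal X_N$, defined for $|\sigma|\leqslant R$ and $|y|\leqslant R$, such that $F_L=\lambda^{-1}(E_N\circ\Phi_L-E_*)$ satisfies*
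$$\big\|F_L(\sigma,y)-V(\sigma)-|y|^2\big\|_{C^r}\to0 .$$

*Proof. Step 1: the curve.* Choose a smooth immersed compact arc which passes through the origin exactly $p$ times, along horizontal straight segments in distinct lines. These passages divide it into parts numbered $0,\dots,p$, each of which we take to be nonplanar. For each term of (3.1), let the parts $\alpha$ and $\beta$ pass through $z$ along straight segments with unit directions $u$ and $u'$, where $u,u',z$ are mutually orthogonal. There are to be no other self-intersections. Such an arc is obtained by joining short segments by disjoint arcs in $\mathbb R^3$.

Dilate the arc by $L$. Raise the $\alpha$-th segment through the origin by $\alpha L^{0.9}$. For each term of (3.1), translate the segment of part $\beta$ through $Lz$ by $Da$. These translations are interpolated smoothly outside the segments, on the scale $L$.

Fix a nonzero $b\in C_c^\infty(0,1)$. A *coil of size $S$* is obtained by replacing a piece of a segment by consecutive copies of the graph of
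$$t\mapsto S^{0.9}\,b(t/S^{0.7}),\qquad 0\leqslant t\leqslant S^{0.7},$$
their number being of order $S^{0.2}$. It has length of order $S^{1.1}$, diameter $O(S^{0.9})$, slope $O(S^{0.2})$ and curvature $O(S^{-0.5})$.

At the middle of each of the $p$ raised segments, insert a horizontal coil of size $L$, called a *joint*. For each term of (3.1), insert coils of size $D$ in its two segments, starting at $Lz$ and at $Lz+Da$. These are called *masses*.

For large $L$, Lemma 2.3 applies to the resulting curve. Let $(x_i^*)$ be the relaxed chain. By part (c) of that lemma, we may decide on the number of copies in each mass while the chain is being built. Each copy adds a number of atoms of order $D^{0.9}$. We can therefore give both masses of a term
$$(1+o(1))\sqrt{w/2}\,D^{1.1}\ \text{atoms}. \tag{3.3}$$
The joints lie within $O(L^{0.9})$ of the origin, and each has a number of atoms of order $L^{1.1}$. The rest of the chain consists of the *bodies* $0,\dots,p$, which have $O(L)$ atoms. Thus $N$ is of order $L^{1.1}$.

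All pairs are regular, except possibly those lying on the two segments of one term of (3.1). To see this, consider two points at arc distance $A>T$. Suppose that they lie on one segment, carrying a coil of size $S$. Their distance is at least $A/2$ if $A\leqslant S^{0.45}$, and at least $cS^{-0.2}A$ otherwise. Both bounds exceed $A^{1/2}$. On a coil-free arc whose length is a small multiple of $L$, the distance is at least $A/2$. In all remaining cases it is at least $L^{0.9}$, whereas $A=O(L^{1.1})$.

*Step 2: the chart.* Write $\ell=\ell^*+\sqrt\lambda\,\xi$. By (3.2), $\sqrt\lambda=DL^{-1.525}$. With $\omega_e$ evaluated at $\ell^*$, define a linear map $P$ with values in $\mathbb R^{3p}$ by
$$(P\xi)_\alpha=\frac{L\sqrt\lambda}{D}\sum_{\bar e\text{ in joints }1,\dots,\alpha}\xi_e\,\omega_e .$$

We construct a right inverse $Q$ of $P$. Take an atom $i$ of joint $\alpha$, other than the last five. Keep the atoms up to $i$ fixed, and rotate all later ones infinitesimally about $x_i^*$ with angular velocity $(D/L)(\sigma_\alpha-\sigma_{\alpha-1})$. Only bonds with $i<\bar e\leqslant i+5$ change, each by $O(|\sigma|D/L)$. Average these variations over $i$, sum over $\alpha$, and call the resulting variation of the lengths $\sqrt\lambda\,Q\sigma$. Then $PQ=\mathrm{Id}$, and
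$$\|Q\|\leqslant C\,\frac{D}{L\sqrt\lambda}\,L^{-0.55}=CL^{-0.025}.$$

Let $H=D^2E^0(\ell^*)$. Choose linear coordinates $y$ on $\ker P$ in which $\frac12\xi\cdot H\xi=|y|^2$, and write $\xi(y)$ for the vector with coordinates $y$. By Lemma 2.2, $|\xi(y)|\leqslant\sqrt2|y|$. We let $\Phi_L(\sigma,y)$ be the configuration with $\xi=Q\sigma+\xi(y)$.

We estimate the motion of the atoms by (2.2) and the Cauchy–Schwarz inequality. To first order, the bonds in the bodies move any atom by
$$O(\sqrt\lambda\,L\cdot L^{0.5}|\xi|)=O(DL^{-0.025}|\xi|).$$
The bonds in the joints move an atom of body $\alpha$ by $(D/L)\sigma_\alpha\times x_i^*$, with an error
$$O(\sqrt\lambda\,L^{0.9}L^{0.55}|\xi|)=O(DL^{-0.075}|\xi|).$$
The latter bound also covers their whole effect on atoms of the joints. By (2.1), derivatives of order $k\geqslant2$ satisfy
$$\|D_\xi^kx_i\|\leqslant C_kN(N\lambda)^{k/2}=O(D^2L^{-0.85}). \tag{3.4}$$
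Consequently, in every fixed $C^k$-norm on the chart and uniformly in $i$,
$$x_i=x_i^*+\frac DL\,\sigma_\alpha\times x_i^*+o(D)\ \text{ in body }\alpha,\qquad x_i=x_i^*+o(D)\ \text{ in the joints}. \tag{3.5}$$

*Step 3: the elastic energy.* A pair is called *far* if its relaxed distance exceeds $D^2$. Of the other pairs, those lying on the two segments of one term of (3.1) are called *crossing*, and the rest are called *near*.

By (3.5), the far pairs contribute $O(N^2D^{-2m})=o(\lambda)$, in every $C^k$-norm, to both $E_N$ and $E^0$.

Near pairs are regular, so they satisfy $|i-j|=O(D^4)$. By (2.1), their distances have derivatives $O(D^6\sqrt\lambda)=o(1)$ on the chart, in every positive order. By (2.3), they contribute equally to $E_N$ and $E^0$.

Crossing pairs are separated along the chain by a joint. Since $\mu m\geqslant10$, they satisfy $d_{ij}\leqslant2D^2<|i-j|^\mu$ on the chart, and they do not contribute to $E^0$. Hence
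$$E_N=E^0+\sum_{\text{crossing}}\varphi(d_{ij})+o(\lambda)\quad\text{in }C^r. \tag{3.6}$$

Each near term depends on $O(D^4)$ lengths, and each length enters $O(D^8)$ near terms. By (2.1) and the Cauchy–Schwarz inequality, the $k$-th derivative of their sum with respect to $\ell$ has norm $O(D^{6k+8})$ for $k\geqslant2$. For $k\geqslant3$ we have $\lambda^{k/2}D^{6k+8}=o(\lambda)$. Thus all derivatives of $E^0$ of order $k\geqslant3$ are $o(\lambda)$ on the chart. Taylor's formula at the critical point $\ell^*$, together with $\|Q\|\to0$, gives
$$\lambda^{-1}\big(E^0-E^0(\ell^*)\big)=\tfrac12\xi\cdot H\xi+o(1)=|y|^2+o(1)\quad\text{in }C^r. \tag{3.7}$$

*Step 4: the crossing pairs.* Fix a term of (3.1). A crossing pair belonging to it has
$$x_i^*=Lz+tu+o(D),\qquad x_j^*=Lz+Da+t'u'+o(D),$$
with $t,t'=O(D^2)$. For atoms of the masses we take $t=0$ or $t'=0$. The other atoms have bounded density with respect to $t$ and $t'$. By (3.5),
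$$x_j-x_i=D\big(a+(\sigma_\beta-\sigma_\alpha)\times z\big)+t'u'-tu+o(D)\quad\text{in }C^r.$$
Taking the components along $z,u,u'$ and using $a\cdot z\ne0$, we find $d_{ij}\geqslant c(D+|t|+|t'|)$. So the pairs with at least one atom outside the masses contribute $O(D^{2.1-m})=o(\lambda)$ in $C^r$.

By A1, $D^m\varphi(Dd)\to-2d^{-m}$ with all derivatives, locally uniformly for $d>0$. By (3.2) and (3.3), the pairs between the two masses therefore contribute
$$\lambda\big(w\,G_{a,z}(\sigma_\beta-\sigma_\alpha)+o(1)\big).$$
Together with (3.6) and (3.7), this proves the asserted convergence.

Finally, throughout the chart the bonded pairs are exactly those with distance less than $1.02$. By Lemma 2.3(d), no nontrivial permutation carries a configuration of the chart to one congruent to a configuration of the chart. Hence $\Phi_L$ is a chart of $\mathcal X_N$. $\square$

*Proof of Theorem A.* By Lemmas 3.1 and 3.2, every smooth function of the form
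$$U(\sigma)=\sum_{0\leqslant\alpha<\beta\leqslant p}U_{\alpha\beta}(\sigma_\beta-\sigma_\alpha) \tag{3.8}$$
is realized on any ball with arbitrarily small error. It remains to reduce $f$ to this form.

We may assume that $f$ is a polynomial. It is computed by a finite sequence $v_1,\dots,v_q$, where $v_i=s_i$ for $i\leqslant k$, each later $v_i$ is a polynomial $P_i(v_{i'},v_{i''})$ in two earlier entries, and $v_q=f(s)$. Use one of the vectors $\sigma_\alpha$, denoted $X^i$, for each $i$, and one more, denoted $Y^i$, for each $i>k$. Put $s_i=X^i_1$ for $i\leqslant k$. Let $\rho$ be the list of the quantities
$$X^i_2-X^i_1,\quad X^i_3-X^i_1\qquad(i\leqslant k),$$
$$Y^i_1-X^{i'}_1,\quad Y^i_2-X^{i''}_2,\quad Y^i_3-P_i(Y^i_1,Y^i_2),\quad X^i_3-Y^i_3,\quad X^i_1-X^i_3,\quad X^i_2-X^i_3\qquad(i>k).$$
The map $\sigma\mapsto(s,\rho)$ is a triangular polynomial diffeomorphism, and $X^q_1=f(s)$ when $\rho=0$. Each entry of $\rho$ depends on one vector or on the difference of two. Hence $U=X_1^q+M^2|\rho|^2$ has the form (3.8). In the coordinates $s$ and $y'=M\rho$, it tends to $f(s)+|y'|^2$ in $C^r$ on bounded sets as $M\to\infty$. Choosing first $M$, then $V$, and then $L$ proves the first assertion.

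Given a finite connected complex, embed it in the interior of some $B^k$. Choose $f\geqslant0$ with regular value $\frac12$ such that $\{f\leqslant\frac12\}$ is a regular neighborhood of the complex in that interior. For small $\varepsilon$, the rescaled energy $F$ is strictly convex in $y$ and exceeds $\frac12$ on the boundary of the chart. The set $\{F<\frac12\}$ retracts along the convex fibers onto a copy of $\{\min_yF<\frac12\}$. Since $\min_yF$ is $C^1$-close to $f$, the latter set is diffeomorphic to $\{f<\frac12\}$. Thus $\{F<\frac12\}$ is a superbasin of the required homotopy type. $\square$

## 4. Proof of Theorem B

We place all transition points at the same level. A rough bound on the energy lost in descending will then determine where each trajectory ends.

Embed $\Gamma$ in the interior of the ball $B\subset\mathbb R^3$ of radius 2. A regular neighborhood $W$ has one 0-handle for each node and one 1-handle for each edge. There is a corresponding Morse function $f$ on $W$ with the minima at level 0, the points of index 1 at level 1, no other critical points, and $\partial W=f^{-1}(2)$ (cf. [11, Section 3]). Extend it to $B$ with values greater than 2 outside $W$. Each component of $\{f<1\}$ contains exactly one minimum. The two sides of a point of index 1 belong to the components of the endpoints of its edge.

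By Lemma 3.1 there is $V\in\mathcal C$ which is $C^2$-close to $f$ and has the same 2-jets at these critical points. If it is close enough, $V$ has the same properties below level $7/4$, and $V>7/4$ on $\partial B$. Apply Lemma 3.2 with $p=1$ and $r=R=2$, and put $C=\{F_L<3/2\}$. For large $L$, this set stays away from the boundary of the chart.

The quantitative inverse function theorem does not depend on the dimension. It gives exactly one critical point of $F_L$ near $(q,0)$ for each critical point $q$ of $V$ in $W$. This point is nondegenerate and has the index of $q$. Elsewhere in $C$ the gradient does not vanish. Every descent trajectory in $C$ therefore converges to one of these points.

LEMMA 4.1. *Let $\delta>0$ and $\rho>0$. There is $c>0$ such that the following holds for large $L$. If an arc of steepest descent in the chart stays in $\{|\nabla V(\sigma)|\geqslant\delta\}$, and the $\sigma$-coordinates of its ends differ by at least $\rho$, then $F_L$ decreases along it by at least $c$.*

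*Proof.* At the relaxed chain, a unit variation of $\sigma$ fixes body 0. By the construction of $Q$, it moves the atoms of the joint by $O(DL^{-0.1})$ and those of body 1 by $O(D)$. Counting these atoms and using (3.4), we see that this variation has Euclidean norm $O(D\sqrt L)$ in $\mathbb R^{3N}$, at every point of the chart. Along the arc we therefore have
$$|\nabla E_N|\geqslant\frac{c'\lambda}{D\sqrt L}.$$
The loss of energy is the integral of $|\nabla E_N|$ with respect to arc length. So it suffices to show that the arc has length at least $c''D\sqrt L$.

Let $x$ and $x'$ be the configurations at its ends, placed as in (3.5), with coordinates $\sigma$ and $\sigma'$. If the claim fails along a sequence $L\to\infty$, there are isometries $g$ with $\sum_i|x_i-gx_i'|^2=o(D^2L)$. Each fixed subarc of the original arc carries at least a constant times $L$ atoms. It therefore carries an atom with $x_i-gx_i'=o(D)$.

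In body 0 we have $x_i-x_i'=o(D)$. Choose four such atoms there whose positions, divided by $L$, span a tetrahedron of volume bounded below. It follows that $g$ moves every point at distance $O(L)$ from the origin by $o(D)$. In body 1, formula (3.5) now gives $(\sigma-\sigma')\times x_i^*/L\to0$ for two atoms with uniformly independent vectors $x_i^*/L$. This contradicts $|\sigma-\sigma'|\geqslant\rho$. $\square$

Let $q$ be a critical point of $V$ of index 1 in $W$, and let $q_L$ be the corresponding critical point of $F_L$. Let $t$ be the affine coordinate along the negative eigenvector of $D^2V(q)$, with $t(q)=0$. Choose $\rho$ so small that the following hold in the ball $|\sigma-q|\leqslant2\rho$:

- $q$ is the only critical point of $V$;
- $V$ is uniformly convex on the planes $t=\text{const}$;
- the sets $\{V<1,\ \pm t>0\}$ lie in the components of $\{V<1\}$ belonging to the two endpoints of the edge.

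For large $L$, the function $F_L$ is strictly convex on the part of the hyperplane $t=t(q_L)$ above this ball, with its minimum at $q_L$. The two descent trajectories leave $q_L$ along a direction in which the Hessian is negative. Hence they start on opposite sides of this hyperplane, and they cannot cross it while $\sigma$ stays in the ball.

Each trajectory converges to another critical point, so it crosses the shell $\rho\leqslant|\sigma-q|\leqslant2\rho$. By Lemma 4.1, from its first exit onwards we have
$$V(\sigma)\leqslant F_L+o(1)\leqslant1-c/2 .$$
Since $V\geqslant1$ on $\{t=0\}$ in the ball, $t$ is bounded away from zero at the exit point. Its sign is that of the side on which the trajectory started. From then on, $\sigma$ remains in the corresponding component of $\{V<1\}$, below level $1-c/2$. The trajectory thus converges to the minimum assigned to that endpoint of the edge.

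Every point of $C$ descends to a critical point, and $\Gamma$ is connected. Hence $C$ is connected. It is therefore a superbasin, and $\Gamma(C)\cong\Gamma$. $\square$

## 5. Proof of Theorem C

Let $\mathcal G_n$ be the set of $\eta\in\mathcal U$ for which some $E_N$ with $N\geqslant n$ has more than $b_N$ nondegenerate local minima without symmetry. This set is open, by the implicit function theorem. By Baire's theorem it suffices to prove that it is dense. Fix $\eta\in\mathcal U$ and $r\geqslant2$. We make two perturbations of $\eta$, both compactly supported and arbitrarily small in $C^r$.

*Step 1: a flat critical point.* Take $p=1$, and write $\sigma=(s_1,s_2,s_3)$. Put $z_0=(0,0,1)$ and $a_0=(0,-1,1)$, and let $d_0(\sigma)=|a_0+\sigma\times z_0|$. Then $\partial d_0/\partial s_1\ne0$ at the origin.

Apply Lemma 3.1 to $s_2^2+s_3^2-G_{a_0,z_0}$. We obtain $V\in\mathcal C$ which contains the term $G_{a_0,z_0}$ and has the same $(r+1)$-jet at the origin as $s_2^2+s_3^2$. After rescaling the other pairs $(a,z)$, all the points $z$ are distinct, and no other term has $|a|=|a_0|$.

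Choose $\psi_1,\dots,\psi_r\in C_c^\infty(\mathbb R)$, supported near $\log|a_0|$ and away from the other numbers $\log|a|$, such that
$$h_k(\sigma)=\psi_k(\log d_0(\sigma))\,G_{a_0,z_0}(\sigma)$$
satisfies $h_k(s_1,0,0)=s_1^k$ for small $s_1$. Construct the chain and the chart of Lemma 3.2 for $\eta$ and $V$, with $r+1$ in place of $r$. Keeping this chart, replace $\eta$ by
$$\eta_c=\eta+\sum_{k=1}^rc_k\,\psi_k(\,\cdot-\log D),\qquad c\in\mathbb R^r.$$
Note that $\|\eta_c-\eta\|_{C^r}=O(|c|)$, uniformly in $L$.

The potential changes only at distances of order $D$, and the change is $O(D^{-m})$ together with its derivatives. Far pairs are unaffected. There are $O(ND^4)$ near pairs, and their distances have derivatives $O(D^6\sqrt\lambda)$. They change $F_L$ by a constant plus a term of size
$$O(ND^{10}\sqrt\lambda)=O(D^{11}L^{-0.425})=o(1).$$
Crossing pairs are treated as in Step 4 of Lemma 3.2. Hence, up to a constant, the new rescaled energy is
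$$V(\sigma)+\sum_kc_kh_k(\sigma)+|y|^2+o(1)\quad\text{in }C^{r+1},$$
for $\sigma$ in a fixed neighborhood of 0 and uniformly for small $c$.

Minimize this function locally over $(s_2,s_3,y)$, in which it is uniformly convex. This gives a function of $s_1$. Let $J_L(c)\in\mathbb R^r$ be the vector of its Taylor coefficients of orders $1,\dots,r$ at 0. By the implicit function theorem, whose estimates do not depend on the dimension, the continuous maps $J_L$ converge uniformly near 0. Their limit is the map $J$ defined in the same way by $V+\sum c_kh_k$.

For $c=0$, the minimizing curve of the limit function satisfies $(s_2,s_3)=O(s_1^{r+1})$. Thus $J(0)=0$ and $DJ(0)=\mathrm{Id}$. By the Brouwer degree, there are $c_L\to0$ with $J_L(c_L)=0$.

Fix $L$ so large that $N\geqslant n$ and $c_L$ is as small as required. For the potential given by $\eta_{c_L}$ we now have local coordinates $(t,u)$ on $\mathcal X_N$ in which
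$$E_N=\text{const}+v(t)+q(t,u).$$
Here $v(t)=O(t^{r+1})$, $q(t,0)=0$, $D_uq(t,0)=0$, and $D_u^2q(0,0)$ is positive definite.

*Step 2: splitting the flat point.* Let $\kappa_{ij}=\partial d_{ij}/\partial t$ at the origin. These numbers do not all vanish, since the bond lengths are coordinates. After rescaling $t$, and reversing it if necessary, their maximum is 1. Let $d_*$ be the distance at the origin of a pair with $\kappa_{ij}=1$. Choose $\kappa\in(0,1)$ greater than all those $\kappa_{ij}$ which are less than 1.

The number $N$ is now fixed. Take $\Psi\in C_c^\infty(\kappa,1)$ with more than $b_N$ nondegenerate local minima, and add
$$\delta^{r+1/2}\,\Psi\big((d-d_*)/\delta\big)$$
to the potential. This amounts to a compactly supported change of $\eta$ of size $O(\delta^{1/2})$ in $C^r$.

Substitute $t=\delta\tau$ and $u=\delta^{r/2+1/4}u'$, and note that $r/2+1/4>1$. For pairs whose distance at the origin is $d_*$, the quotient $(d_{ij}-d_*)/\delta$ tends to $\kappa_{ij}\tau$ in $C^2$ on bounded sets. The other pairs are unaffected there for small $\delta$. For $\tau\in(\kappa,1)$, only the pairs with $\kappa_{ij}=1$ contribute. Therefore, as $\delta\to0$,
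$$\delta^{-r-1/2}(E_N-\text{const})\to\nu\,\Psi(\tau)+\tfrac12\,u'\cdot D_u^2q(0,0)\,u'$$
in $C^2$ on compact subsets of $\{\kappa<\tau<1\}$, where $\nu\geqslant1$ is the number of contributing pairs.

The limit has more than $b_N$ nondegenerate local minima. They persist for small $\delta$, and they are distinct in $\mathcal X_N$ because they lie in one chart. Hence $\mathcal G_n$ is dense. $\square$

## References

1. Cohn, H. and Kumar, A. (2009), Algorithmic design of self-assembling structures. *Proc. Natl. Acad. Sci. USA*, Vol. 106, pp. 9570–9575.
2. Coxeter, H.S.M. (1985), The simplicial helix and the equation $\tan n\theta=n\tan\theta$. *Canad. Math. Bull.*, Vol. 28, pp. 385–393.
3. Doye, J.P.K. (2002), The network topology of a potential energy landscape: A static scale-free network. *Phys. Rev. Lett.*, Vol. 88, 238701.
4. Doye, J.P.K. and Massen, C.P. (2005), Characterizing the network topology of the energy landscapes of atomic clusters. *J. Chem. Phys.*, Vol. 122, 084105.
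5. Doye, J.P.K. and Wales, D.J. (2002), Saddle points and dynamics of Lennard-Jones clusters, solids and supercooled liquids. *J. Chem. Phys.*, Vol. 116, pp. 3777–3788.
6. Elgersma, M. and Wagon, S. (2017), An asymptotically closed loop of tetrahedra. *Math. Intelligencer*, Vol. 39, No. 3, pp. 40–45.
7. Floudas, C.A. and Jongen, H.Th. (2005), Global optimization: Local minima and transition points. *J. Global Optim.*, Vol. 32, pp. 409–415.
8. Forman, Y. and Cameron, M. (2017), Modeling aggregation processes of Lennard-Jones particles via stochastic networks. arXiv:1612.09599.
9. Kaloshin, V.Yu. (2000), Generic diffeomorphisms with superexponential growth of number of periodic orbits. *Comm. Math. Phys.*, Vol. 211, pp. 253–271.
10. Kapovich, M. and Millson, J.J. (2002), Universality theorems for configuration spaces of planar linkages. *Topology*, Vol. 41, pp. 1051–1107.
11. Milnor, J. (1965), *Lectures on the h-Cobordism Theorem*. Princeton University Press.
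12. Stillinger, F.H. (1999), Exponential multiplicity of inherent structures. *Phys. Rev. E*, Vol. 59, pp. 48–51.
13. Trombach, L., Hoy, R.S., Wales, D.J. and Schwerdtfeger, P. (2018), From sticky-hard-sphere to Lennard-Jones-type clusters. arXiv:1801.10290.
14. Wales, D.J. (2003), *Energy Landscapes*. Cambridge University Press.
15. Yamabe, H. (1950), On an extension of the Helly's theorem. *Osaka Math. J.*, Vol. 2, pp. 15–17.
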